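# Optimal Rates for Main Effects and Interactions under Heavy-tailed Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A main effect, or an interaction of order $q$, of a $\beta$-smooth regression function of $p$ uniformly distributed covariates is estimated at a point, under squared loss. The regression function need not be additive. The errors are symmetric, have tails of order $t^{-\alpha}$ with $0<\alpha<2$, and may otherwise depend on the covariates in any way. We prove that the rate $n^{-\beta/(2\beta+q)}$, which is always available under finite variance, can be attained if and only if $p\le 2\beta+q$. For larger $p$ we construct an estimator with rate $n^{-\gamma}$, where

$$\gamma=\frac{1+\lambda\beta/p}{2+q/\beta+\lambda},\qquad (1+\lambda)(1+\lambda\beta/p)=\frac2\alpha,\quad\lambda>0 .$$

This rate is minimax, up to a constant factor, whenever $2(1-\alpha)(2-\alpha)\beta<\alpha^2p$. The condition covers every $\alpha\ge2/3$, in particular Cauchy tails, and every $\alpha$ once $p$ is large enough. The exponent can be irrational when all the parameters are integers.

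*Abbreviated title.* Main Effects under Heavy Tails

*AMS subject classification.* Primary 62G08. Secondary 62C20, 62G35.

*Key words and phrases.* Curse of dimensionality; heavy tails; interactions; main effects; minimax rates; robustness.

## 1 Introduction

Fan and Gijbels (1991) pursue two aims with local linear smoothers. One is robustness. When the errors are symmetric, the local mean, the local median and Huber's estimators all have the same target, so heavy tails can be met by changing the loss. The other is to avoid the curse of dimensionality, by estimating the main effects and interactions of a regression surface in place of the surface. This paper asks whether any method can meet both aims at once.

Each aim can be met separately. Take a twice differentiable regression function and a uniform design. With one covariate, a robust smoother converges at the rate $n^{-2/5}$, even under Cauchy errors. With finite variance, smoothing the response against one covariate estimates its main effect at the rate $n^{-2/5}$, however many other covariates there are.

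The two aims conflict when the error distribution is allowed to vary with the covariates. With tails of Cauchy type, the rate $n^{-2/5}$ survives up to five covariates. With six covariates the optimal rate is

$$n^{-2(13+\sqrt7)/81}.$$

As covariates are added, the exponent decreases to $2/7$. Heavy tails do not change the optimal rate for the whole surface, but they do change it for these low-dimensional summaries.

The square root comes from a recursion. A truncated response must be replaced by an estimate of the surface. That estimate needs its own truncation, and therefore its own replacement values, and so on. The best truncation levels form a sequence $\tau,\tau^\theta,\tau^{\theta^2},\dots$, where $\theta$ solves a quadratic equation. The matching lower bound uses error distributions with outliers on all of these scales.

The classical rates for smooth functions and for interaction models are due to Stone (1980, 1994). Robust local fitting was studied by Tsybakov (1986). Cai and Zhou (2009) reduce univariate regression with identically distributed symmetric errors to Gaussian regression. The closest work on robust estimation of components is that of Kong, Linton and Xia (2010), who combine local polynomial M-smoothers with the marginal integration of Linton and Nielsen (1995). They obtain the univariate rate when the smoothness grows with the dimension. Theorem 2 below shows that, in our model, no estimator can dispense with such a requirement.

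Several of our tools have precedents. Truncated pseudo-responses go back to Huber (1981). Projections with more basis functions than observations are used by Robins, Li, Tchetgen and van der Vaart (2008), and undersmoothing on separate subsamples by Newey and Robins (2018). Lower bounds by mixtures over random bumps are developed by Birgé and Massart (1995) and Robins, Tchetgen, Li and van der Vaart (2009). Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of an unknown rough design density for other functionals. Here the design is known, and the cost is caused by the tails. To our knowledge the rate, the recursion over truncation levels and the least favorable construction are new.

Section 2 gives the model, the estimator and its risk. Section 3 establishes optimality. Section 4 lists what is left open, and Section 5 contains the proofs.

## 2 Iterated Imputation Smoothers

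### 2.1 The Model

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^p$ and $Y=m(X)+\varepsilon$. Fix $\beta>0$, $L>0$ and $0<\alpha<2$. The class $\mathcal C_\alpha$ consists of the distributions with the following two properties.

- The partial derivatives of $m$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
- For every $x$, the conditional distribution of $\varepsilon$ given $X=x$ is symmetric about zero, and

$$P(|\varepsilon|>t\mid X=x)\le Lt^{-\alpha}\qquad\text{for all }t>0. \tag{2.1}$$

For $B\subset\{1,\dots,p\}$, let $m_B(x_B)$ be the integral of $m$ over the coordinates outside $B$. Fix a set $A$ with $q$ elements, $0\le q\le p$, and put

$$\phi_A(x_A)=\sum_{B\subset A}(-1)^{|A\setminus B|}m_B(x_B).$$

For $q=0,1,2$ this is the overall level, a main effect and a two-term interaction. These are the components of the best additive, or two-term, approximation to $m$ in $L_2$, and they satisfy the normalizations (4.4) and (4.5) of Fan and Gijbels (1991). They depend on $m$ alone. In that respect they differ from the minimizers of a robust loss over additive functions, which in general also depend on the error distribution.

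The target is $\phi_A(x^0)$ at a point $x^0\in[0,1]^q$, which may lie on the boundary.

### 2.2 The Estimator

Put $b=\beta/p$, and define $\lambda>0$ and $\theta\in(0,1)$ by

$$(1+\lambda)(1+b\lambda)=\frac2\alpha,\qquad \frac{\theta}{1-\theta}=b(1+\lambda).$$

Direct substitution gives

$$(2-\alpha)(1-\theta)=\alpha\lambda,\qquad \frac{\alpha\theta}{1-\theta}=b\{2-(2-\alpha)\theta\}. \tag{2.2}$$

Let

$$\gamma=\begin{cases}\dfrac{\beta}{2\beta+q}, & p\le 2\beta+q,\\[2ex] \dfrac{1+b\lambda}{2+q/\beta+\lambda}, & p>2\beta+q.\end{cases} \tag{2.3}$$

In the second case,

$$b<\gamma<\frac{\beta}{2\beta+q},\qquad 1-\gamma(2+q/\beta)=\lambda(\gamma-b). \tag{2.4}$$

Take $\tau=1$ in the first case and $\tau=n^{(1-\theta)(\gamma-b)/\alpha}$ in the second. Define

$$\tau_j=\tau^{\theta^j}\quad(j\ge0),\qquad T_j=\tau_j^{2-\alpha}/\tau_{j-1}^2\quad (j\ge1). \tag{2.5}$$

Then $T_j\le1$, and (2.2) shows that

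$$T_j^{\,b}=\tau_j^{-\alpha/(1-\theta)}. \tag{2.6}$$

Let $\psi$ be an odd, three times continuously differentiable function with $0\le\psi'\le1$, such that $\psi(z)=z$ for $|z|\le1$ and $\psi'(z)=0$ for $|z|\ge2$. The function $\psi_d(z)=d\psi(z/d)$ is a smooth version of Huber's function. Given a pilot $\bar m$, an imputation function $u$ and a level $d$, define the *pseudo-response*

$$Y^*=\bar m(X)+\psi_d(Z)+\{1-\psi_d'(Z)\}\{u(X)-\bar m(X)\},\qquad Z=Y-\bar m(X). \tag{2.7}$$

It equals $Y$ whenever $|Z|\le d$.

Divide $[0,1]^p$ into $k$ equal cubes. Let $P_k$ be the $L_2$ projection onto the functions that are polynomials of degree less than $\beta$ on each cube. For $\beta=2$ this is a piecewise linear fit. Its kernel satisfies

$$|P_k(x,x')|\le Ck,\qquad \int|P_k(x,x')|\,dx'\le C,\qquad \|P_km-m\|_\infty\le Ck^{-b}. \tag{2.8}$$

To *smooth* pseudo-responses on a subsample with $k$ cubes means to average the functions $P_k(\cdot,X_s)Y_s^*$ over that subsample.

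For $B\subset A$, let $P^B$ be the analogous kernel in the coordinates $B$, on cubes of side $h\asymp n^{-\gamma/\beta}$, with $P^\emptyset=1$. The weight $w(x)=\sum_{B\subset A}(-1)^{|A\setminus B|}P^B(x^0_B,x_B)$ satisfies

$$\int|w|\le C,\qquad\int w^2\le Ch^{-q},\qquad\Big|\int wm-\phi_A(x^0)\Big|\le Ch^\beta. \tag{2.9}$$

Let $\ell=\lceil\log_2n\rceil$. Form disjoint subsamples: $\ell$ pilot subsamples of size $n'=\lfloor n/(2\ell)\rfloor$, and subsamples numbered $i=0,\dots,\ell$ of sizes $n_i=\lfloor n/\{4(i+1)^2\}\rfloor$. Let $K\ge\max(1,4L)$ be a constant.

**step 0.** Start with $\bar m=0$. On each pilot subsample in turn, form (2.7) with $u=\bar m$ and $d=K$, and smooth with $k\asymp (n')^{1/(2b+1)}$ cubes. Truncate the result to $[-L,L]$ and call it $\bar m$. After this step $\bar m$ stays fixed.

**step 1.** Put $\hat m_{\ell+1}=\bar m$. For $i=\ell,\dots,1$, form (2.7) on subsample $i$ with $u=\hat m_{i+1}$ and $d=K\tau_i$. Smooth with $k_i\asymp n_{i-1}/T_i$ cubes, and call the result $\hat m_i$.

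**step 2.** Form (2.7) on subsample $0$ with $u=\hat m_1$ and $d=K\tau_0$. Let $\hat\phi$ be the average of $w(X_s)Y_s^*$ over this subsample.

We call $\hat\phi$ the *iterated imputation smoother*. When $p>2\beta+q$, the last fits in step 1 use far more cubes than observations. They are very noisy, but their bias is small, and their noise enters the next stage only through the few truncated observations.

### 2.3 Asymptotic Properties

**Theorem 1.** *Let $0<\alpha<2$, $\beta>0$ and $0\le q\le p$. If $K$ is sufficiently large, depending on $\alpha,\beta,p,L$ and $\psi$, then for all large $n$*

$$\sup_{x^0\in[0,1]^q}\ \sup_{\mathcal C_\alpha}E\{\hat\phi-\phi_A(x^0)\}^2\le Cn^{-2\gamma}.$$

There is no logarithmic factor, even at the critical dimension $p=2\beta+q$. The rate at the boundary is the same as in the interior.

## 3 Asymptotic Optimality

### 3.1 The Minimax Rate

Define

$$R_n=\inf_{\tilde\phi}\ \sup_{\mathcal C_\alpha}E\{\tilde\phi-\phi_A(x^0)\}^2,$$

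where the infimum is over all estimators. The main result is the following.

**Theorem 2.** *Let $0<\alpha<2$, $\beta>0$, $0\le q\le p$ and $x^0\in[0,1]^q$.*

*(i) $R_n\asymp n^{-2\beta/(2\beta+q)}$ if and only if $p\le2\beta+q$. If $p>2\beta+q$, then $R_n$ exceeds this order by a positive power of $n$.*

*(ii) Suppose that $p>2\beta+q$ and*

$$2(1-\alpha)(2-\alpha)\beta<\alpha^2p. \tag{3.1}$$

*Then $R_n\asymp n^{-2\gamma}$, with $\gamma$ given by (2.3).*

Since $p>2\beta$ in part (ii), condition (3.1) is automatic for $\alpha\ge2/3$. The error densities in the lower bound are smooth, and bounded away from zero near the origin. The loss of rate is therefore not caused by a poorly determined conditional median.

**Example 1.** (*Cauchy tails*). For $\alpha=1$ and $\beta=2$, the optimal exponents $\gamma$ are as follows.

| | $p=4$ | $p=5$ | $p=6$ | $p=10$ | $p=20$ | $p\to\infty$ |
|---|---|---|---|---|---|---|
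| overall level | 1/2 | 0.477 | 0.459 | 0.419 | 0.381 | 1/3 |
| main effect | 2/5 | 2/5 | 0.386 | 0.354 | 0.324 | 2/7 |
| two-term interaction | 1/3 | 1/3 | 1/3 | 0.307 | 0.282 | 1/4 |

For a main effect with $p=6$, we have $\lambda=\sqrt7-2$ and $\gamma=2(13+\sqrt7)/81$.

**Example 2.** (*Many covariates*). For fixed $\alpha$, $\beta$ and $q$, condition (3.1) holds for all large $p$. The optimal exponent tends to $1/(1+2/\alpha+q/\beta)$ as $p\to\infty$. Thus the tail index sets a limit to the curse of dimensionality.

The idea of the lower bound is as follows. Consider an equal mixture of two smooth densities, symmetric about $a$ and $-a$. The same mixture can be written with components symmetric about $s+a$ and $s-a$, if the weights change by about $s/a$. Remote outliers, which say little about location, can absorb this change of weights. An oscillation of size $a$ in $m$ therefore hides a shift of size $s$. The oscillation must itself be hidden by a larger and coarser one, with less remote outliers. The proof repeats this step about $\log\log n$ times.

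### 3.2 Comparison with Finite Variance and Homogeneous Errors

If the conditional variance is bounded, then by (2.9) the plain average of $w(X_s)Y_s$, with $h\asymp n^{-1/(2\beta+q)}$, has risk $O(n^{-2\beta/(2\beta+q)})$ for every $p$. Heavy tails alone do not change this exponent either.

**Theorem 3.** *Consider the subclass of $\mathcal C_\alpha$ in which $\varepsilon$ is independent of $X$. For every $p$ and every $\zeta>0$, there is an estimator of $\phi_A(x^0)$ whose mean squared error is $O(n^{-2\beta/(2\beta+q)+\zeta})$, uniformly over the subclass.*

The polynomial loss in Theorem 2 thus needs three things together: infinite variance, an error distribution that varies with the covariates, and more than $2\beta+q$ covariates.

## 4 Concluding Remarks

For uniform designs and symmetric errors satisfying (2.1), we have found exactly when a main effect or an interaction can be estimated at a point at its finite-variance rate. Under (3.1) we have also found the optimal rate in the remaining cases.

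The following problems are not solved here:

- the exact rate when $p>2\beta+q$ and (3.1) fails, which requires $\alpha<2/3$ (Theorems 1 and 2(i) still apply);
- adaptation to unknown $\alpha$ and $\beta$;
- optimal rates under integrated loss, and for testing whether a component vanishes;
- the effect of an unknown design density.

## 5 Proofs

The letter $C$ denotes constants that do not depend on $n$, on the stage of a recursion, or on the member of $\mathcal C_\alpha$.

### 5.1 The Upper Bounds

**Lemma 1.** *Let $\bar m$ and $u$ be nonrandom, with $|\bar m|\le L$, and let $d\ge\max(1,4L)$. Then*

$$E(Y^*\mid X=x)=m(x)+v(x)\{u(x)-m(x)\}+r(x),$$

*where $v$ and $r$ do not depend on $u$. Moreover, with $C$ independent of $d$,*

$$0\le v\le Cd^{-\alpha},\qquad |r|\le Cd^{-\alpha-2}|m-\bar m|^3,\qquad E(Y^{*2}\mid X=x)\le C\{d^{2-\alpha}+d^{-\alpha}u(x)^2\}.$$

**Proof.** Fix $x$. For $|t|\le2L$, put $V(t)=E\{1-\psi_d'(\varepsilon+t)\mid X=x\}$. The integrand vanishes unless $|\varepsilon|>d/2$. Hence $0\le V\le Cd^{-\alpha}$ and $|V''|\le Cd^{-\alpha-2}$. By symmetry, $V$ is even and $E\{\psi_d(\varepsilon)\mid X=x\}=0$. Therefore

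$$E\{\psi_d(\varepsilon+t)\mid X=x\}=t-\int_0^tV=t-tV(t)+O(d^{-\alpha-2}|t|^3).$$

Take $t=m(x)-\bar m(x)$ and $v(x)=V(t)$, and substitute in (2.7). For the second moment, note that $|\psi_d(z)|\le\min(|z|,2d)$, and that (2.1) gives $E\{\min(\varepsilon^2,d^2)\mid X=x\}\le Cd^{2-\alpha}$. □

**Lemma 2.** *Let $b'=\min(b,1/2)$. For large $K$, the pilot satisfies $\sup_xE|\bar m(x)-m(x)|^6\le Cn^{-2b'}$.*

**Proof.** Let $e_t$ be the value of $\sup_x(E|\bar m(x)-m(x)|^6)^{1/6}$ after $t$ rounds of step 0. The pseudo-responses in this step are bounded. By Rosenthal's (1970) moment inequality and (2.8), the centered average in one round has sixth moment $O((k/n')^3)$. Truncation to $[-L,L]$ does not increase the error. Lemma 1, (2.8) and Minkowski's inequality now give

$$e_{t+1}\le CK^{-\alpha}e_t+C_K\{k^{-b}+(k/n')^{1/2}\}.$$

If $CK^{-\alpha}\le1/2$, then $e_\ell=O((\log n/n)^{b/(2b+1)})$. Finally, $3b/(2b+1)>b'$. □

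**Proof of Theorem 1.** Put $a_i=n^{-b'}\tau_i^{-\alpha/(1-\theta)}$, so that $a_i=\tau_i^{-\alpha}a_{i+1}$. In both cases of (2.3) we have $n^{-1/2}\le a_0\le n^{-\gamma}$. By (2.6), $k_i^{-b}\le Ci^{2b}a_i$.

Let $v_i$ and $r_i$ be the functions of Lemma 1 for $d=K\tau_i$. They depend on the data only through the pilot. Either $\tau=1$, or $b<1/2$ and (2.2) gives $\alpha/(1-\theta)\le\alpha+2$. Lemma 2 therefore yields $\sup_xEr_i(x)^2\le Ca_i^2$.

*Bias.* Let $\Delta_i=E(\hat m_i\mid\bar m)-m$. By Lemma 1 and the independence of the subsamples,

$$\Delta_i=(P_{k_i}m-m)+P_{k_i}(v_i\Delta_{i+1}+r_i).$$

For large $K$, this implies first that $\|\Delta_i\|_\infty\le C$ for all $i$. Next, with $D_i=\sup_x\{E\Delta_i(x)^2\}^{1/2}$, it implies

$$D_i/a_i\le Ci^{2b}+\tfrac12D_{i+1}/a_{i+1}.$$

Since $2^{-\ell}D_{\ell+1}/a_{\ell+1}\le 2Ln^{-1/2}$, iteration gives $D_1\le Ca_1$. The conditional bias of $\hat\phi$ equals $\int wm-\phi_A(x^0)+\int w(v_0\Delta_1+r_0)$. By (2.9), its mean square is at most $C(h^{2\beta}+a_0^2)$.

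*Variance.* Work conditionally on the pilot. For $0\le i\le \ell$, let $\sigma_i^2$ be the supremum, over $\|f\|_2\le1$, of the variance of the average of $f(X_s)Y_s^*$ on subsample $i$. Put $\sigma_{\ell+1}=0$.

For $1\le i\le\ell$, the integral $\int f\hat m_i$ is such an average, with weight $P_{k_i}f$. Its variance is thus at most $\|f\|_2^2\sigma_i^2$. Similarly, (2.8) gives $E\hat m_i(x)^2\le C+Ck_i\sigma_i^2$.

Now condition on $\hat m_{i+1}$. The conditional mean of the average on subsample $i$ is $\int fv_i\hat m_{i+1}$ plus a constant, and its conditional variance is bounded through Lemma 1. This gives

$$\sigma_i^2\le C_K\frac{\tau_i^{2-\alpha}}{n_i}+CK^{-\alpha}\Big(\frac{\tau_i^{-\alpha}k_{i+1}}{n_i}+1\Big)\sigma_{i+1}^2,$$

where the last term is absent for $i=\ell$. By (2.5), the expression in parentheses is at most $C(\tau_i/\tau_{i+1})^{2-\alpha}$. For large $K$, therefore,

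$$\frac{\sigma_i^2}{\tau_i^{2-\alpha}}\le \frac{C_K(i+1)^2}{n}+\frac12\,\frac{\sigma_{i+1}^2}{\tau_{i+1}^{2-\alpha}},$$

and so $\sigma_0^2\le C\tau^{2-\alpha}/n$.

The mean squared error is thus at most $C\{h^{2\beta}+a_0^2+\tau^{2-\alpha}/(nh^q)\}$. By (2.2)–(2.4), each term is $O(n^{-2\gamma})$. □

**Proof of Theorem 3.** It suffices to estimate each $m_B(x^0_B)$ with $B\subset A$. By (2.1) there is a constant $t_0\in(0,1/L]$ such that $E\cos(t\varepsilon)\ge1/2$ for $|t|\le t_0$. For these $t$, the function

$$G_t(x_B)=E(e^{\mathrm itY}\mid X_B=x_B)=E\cos(t\varepsilon)\int e^{\mathrm itm(x)}dx_{B^c}$$

has real part at least $1/4$ and bounded Hölder norm of order $\beta$.

Smooth the bounded responses $e^{\mathrm itY_s}$ with the kernel $P^B$ and $h\asymp n^{-1/(2\beta+q)}$. This estimates $G_t(x_B^0)$ with root mean squared error $O(h^\beta)$. After the real part of the estimate is truncated from below at $1/4$, the argument $\Psi(t)$ of $G_t(x^0_B)$ is estimated with the same accuracy.

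Now $\Psi(t)=\operatorname{Im}\log\int e^{\mathrm itm}dx_{B^c}$ has bounded derivatives of every order on $[-t_0,t_0]$, and $\Psi'(0)=m_B(x_B^0)$. A difference formula of order $r$ with step $t$ estimates $\Psi'(0)$ with error $O(t^r+h^\beta/t)$. Take $t=h^{\beta/(r+1)}$ and $r$ large. □

### 5.2 The Least Favorable Distributions

Assume that $p>2\beta+q$ and that (3.1) holds. We use (3.1) in the form

$$(2-\alpha)\theta<\alpha. \tag{5.1}$$

Indeed, by (2.2), inequality (5.1) says that $\lambda>\lambda_*=2/\alpha-2$. This is trivial for $\alpha\ge1$. For $\alpha<1$ it means $(1+\lambda_*)(1+b\lambda_*)<2+\lambda_*$, that is, $b\lambda_*(1+\lambda_*)<1$, which is (3.1).

*Parameters.* From now on take $\tau=K_1n^{(1-\theta)(\gamma-b)/\alpha}$, with a constant $K_1\ge1$ to be chosen last. The constants $C$ below do not depend on $K_1$, and $n$ is large. Define $\tau_j$ and $T_j$ by (2.5), and put $T_0=1$. Let $J$ be the largest index with $\tau_J\ge K_0$, where $K_0$ is a large constant. Thus $\tau_J<K_0^{1/\theta}$.

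With $\nu=1+\beta+2b$, redefine

$$a_j=2^{-\nu j}n^{-b}\tau_j^{-\alpha/(1-\theta)}\qquad(0\le j\le J),$$

and put

$$\delta_j=16a_j/a_{j+1}=2^{\nu+4}\tau_j^{-\alpha}\quad(j<J),\qquad \delta_J=1-\sum_{j<J}\delta_j .$$

For each $s>0$, the sum $\sum_{j\le J}\tau_j^{-s}$ is at most $\sum_{r\ge0}K_0^{-s\theta^{-r}}$. This is finite and tends to zero as $K_0\to\infty$. We can therefore fix $K_0$ so that, for $0\le j<J$,

$$\sum_{i<J}\delta_i\le\tfrac12,\qquad \tau_j\ge2\tau_{j+1},\qquad 4^\nu\tau_j^{-\alpha}\le1,\qquad 4T_j\le8^{-p}T_{j+1}\ \text{ if }j\ge1. \tag{5.2}$$

*The regression function.* Write $x=(x_A,z)$ with $z\in[0,1]^{p-q}$. Let $|x_A-x^0|$ be the maximum norm, taken to be zero if $q=0$. Put $h_0=a_0^{1/\beta}$. For $1\le j\le J$, let $h_j$ be the largest power of $1/2$ with

$$2^{q+1}nh_j^p\le c\,4^{-j}T_j, \tag{5.3}$$

where the constant $c\in(0,1)$ is fixed before Lemma 5. Then $h_j\le h_{j+1}/4$ for all $j<J$. This follows from (5.2) for $j\ge1$, and from $a_0/a_1\to0$ for $j=0$.

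Choose smooth functions $\eta_0,\dots,\eta_J$ with values in $[0,1]$ such that:

- $\eta_j$ vanishes when $|x_A-x^0|>h_j$, and its derivatives of order $r\le\lceil\beta\rceil$ are bounded by $(C2^j/h_j)^r$;
- $\eta_0$ depends only on $x_A$ and equals $1$ at $x^0$;
- for $j\ge1$, $\eta_j$ vanishes when $z$ is near a face of a dyadic cube of side $h_j$, and $\eta_j(x^0,z)=1$ outside a set of $z$ of measure at most $2^{-j-1}$.

Products of univariate cutoff functions have these properties. Put $\chi_j=\eta_j\eta_{j+1}\cdots\eta_J$.

For each $j\ge1$, attach a sign to every dyadic cube of side $h_j$ in $[0,1]^{p-q}$. Let $\xi_j=\xi_j(x)$ be the sign of the cube containing $z$. Let $\xi_0$ be one further sign, common to all $x$. Define

$$m(x)=\sum_{j=0}^Ja_j\chi_j(x)\xi_j(x). \tag{5.4}$$

*An operator calculus.* Let $N$ be the density proportional to $\int_{y-\pi}^{y+\pi}(\sin u/u)^4du$. It is even, it is of exact order $(1+|y|)^{-4}$, and its Fourier transform has compact support. Hence $N'=\kappa*N$ for some Schwartz function $\kappa$, and $|\kappa|*N\le RN$ for some constant $R$. By induction, $|N^{(r)}|\le R^rN$ for all $r$.

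Put $N_l(y)=\tau_l^{-1}N(y/\tau_l)$ and $\partial=-d/dy$. For a power series $M=\sum_rc_r\partial^r$, whose coefficients may depend on $x$, let

$$\|M\|_l=\sup_x\sum_r|c_r|(R/\tau_l)^r .$$

This norm is submultiplicative. We have $|MN_l|\le\|M\|_lN_l$ and $\int MN_l=c_0$. The series $e^{a\partial}$ acts as translation by $a$, and an even series preserves evenness.

All densities below have the form $G=\sum_{l=0}^JM_lN_l$. We identify $G$ with the list $(M_0,\dots,M_J)$ produced by its definition, and write

$$\|G\|_*=\max_l\frac{\|M_l\|_l}{\delta_l},\qquad \|G\|=\sum_l\frac{\|M_l\|_l}{\delta_l^{1/2}} .$$

With the reference density $F=\sum_l\delta_lN_l$, we then have

$$|G|\le\|G\|_*F,\qquad \int G^2/F\le\|G\|^2. \tag{5.5}$$

Let $\mathrm{th}(y)=y^{-1}\tanh y$, and define the series

$$t_j=\tanh(a_j\chi_j\partial),\qquad \rho_j=\frac{a_j}{a_{j+1}}\,\eta_j\,\frac{\mathrm{th}(a_j\chi_j\partial)}{\mathrm{th}(a_{j+1}\chi_{j+1}\partial)}\quad(j<J).$$

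Then $t_j$ is odd, $\rho_j$ is even, and $t_j=\rho_jt_{j+1}$. Since $\sum_ja_j\to0$, we have for large $n$

$$\|t_j\|_l\le2Ra_j/\tau_l,\qquad\|\rho_j\|_l\le\delta_j/8. \tag{5.6}$$

*The error density.* Put $F_{J+1}=F_J=F$ and $B_J=0$. For $i=J-1,\dots,0$, let

$$B_i=\xi_{i+1}\rho_i(N_i-F_{i+2})-t_it_{i+1}B_{i+1},\qquad F_i=F_{i+1}+\xi_iB_i. \tag{5.7}$$

The error density at $x$ is defined to be

$$f=\Big\{\prod_{j=0}^J\cosh(a_j\chi_j\partial)\Big\}^{-1}F_0 .$$

Write $\Pi_i=\prod_{j=i}^J(1+\xi_jt_j)$, with $\Pi_{J+1}=1$, and put $g_i=\Pi_iF_i$. For a sign $\xi$ we have $e^{\xi y}=(1+\xi\tanh y)\cosh y$. The conditional density of $Y$ given $X=x$ is therefore

$$g=e^{m\partial}f=g_0 .$$

**Lemma 3.** *For every choice of signs, $f$ is a symmetric probability density, and both $f$ and $g$ lie between $F/2$ and $2F$. After $Y$ is multiplied by a small constant that does not depend on $n$, the resulting distribution belongs to $\mathcal C_\alpha$.*

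**Proof.** Only even series occur in (5.7), so $f$ is even. By induction, $\int B_i=0$ and $\int F_i=1$. Hence $\int f=1$.

We claim that $\|F_i-F\|_*\le1/4$. Suppose this holds for all larger indices. Then $\|F_k\|_*\le5/4$ and $\|B_k\|_*\le1/2$ for $k>i$. We have

$$F_i-F=\sum_{k=i}^{J-1}\xi_k\xi_{k+1}\rho_kN_k-\sum_{k=i}^{J-1}\xi_k\rho_k\big(\xi_{k+1}F_{k+2}+t_{k+1}^2B_{k+1}\big).$$

The terms of the first sum occupy different places in the list, so its norm is at most $1/8$ by (5.6). The second sum has norm at most $\sum_{k<J}\delta_k/4\le1/8$. This proves the claim.

The series that turn $F_0$ into $f$ and into $g$ are $1+o(1)$ in every norm $\|\cdot\|_l$. The bounds on $f$ and $g$ now follow from (5.5). Since $\tau_l\ge2\tau_{l+1}$ and $\tau_J$ is bounded,

$$\int_{|y|>t}f\le C\sum_l\tau_l^{-\alpha}\min\{1,(\tau_l/t)^3\}\le Ct^{-\alpha}.$$

Each $\chi_j\xi_j$ is a smooth function of $x$. By Leibniz's rule and $\sum_{k\ge j}2^k/h_k\le2^{j+1}/h_j$, its derivatives of order $r\le\lceil\beta\rceil$ are bounded by $(C2^j/h_j)^r$. The $j$th term of (5.4) thus has Hölder norm at most $Ca_j(2^j/h_j)^\beta$. By (2.6), (5.3) and the choice of $\nu$, this is at most $Cc^{-b}2^{-j}$, which is summable. Rescaling $Y$ reduces the tail constant and the Hölder constant to $L$. □

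### 5.3 The Lower Bounds

Regard $\xi_0,\dots,\xi_J$ as variables with $\xi_j^2=1$. A polynomial in them is written $G=\sum_SG_S\xi_S$, where $S\subset\{0,\dots,J\}$ and $\xi_S=\prod_{j\in S}\xi_j$. We now attach a weight to each monomial. Put

$$\omega_j=a_jT_j^{1/2}\tau_j^{\alpha/2-1}\quad(0\le j\le J),\qquad\omega_{J+1}=1.$$

Then

$$\omega_j=\frac{a_j}{\tau_{j-1}}\quad(1\le j\le J),\qquad \frac{\omega_j}{\omega_{j+1}}=2^\nu T_j^{1/2}\tau_j^{-\alpha/2}\quad(0\le j<J). \tag{5.8}$$

In particular, by (5.2), $\omega_j/\omega_{j+1}\le T_j^{1/2}\le1$ for all $0\le j\le J$.

Let $E(S)$ be the set of $j\in\{0,\dots,J\}$ for which $S\cap\{0,\dots,j\}$ has an odd number of elements. Define

$$\omega(S)=\prod_{j\in E(S)}\frac{\omega_j}{\omega_{j+1}} .$$

Thus $\omega(\emptyset)=1$, $\omega(\{j\})=\omega_j$ and $\omega(\{j,j+1\})=\omega_j/\omega_{j+1}$. Note that $E(S\triangle S')=E(S)\triangle E(S')$, and that $\min S\in E(S)$. Consequently,

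$$\omega(S)^2\le T_{\min S},\qquad\omega(S)\omega(S')\le\omega(S\triangle S'), \tag{5.9}$$

$$\omega(S)\omega(S')\le T_i\,\omega(S\triangle S')\qquad\text{if }\min S=\min S'=i. \tag{5.10}$$

For the coefficients $g_S$ of the conditional density $g$, put $\pi_\emptyset=\|g_\emptyset\|$ and

$$\pi_S=2^{-i}\,T_i^{1/2}\,\|g_S\|/\omega(S),\qquad i=\min S .$$

**Lemma 4.** *We have $\sum_S\pi_S\le C_1$, where $C_1\ge1$ does not depend on $n$, $c$ or $K_1$.*

**Proof.** Use the two norms

$$[G]=\sum_S\frac{\|G_S\|}{\omega(S)},\qquad \langle G\rangle=\max\Big\{\|G_\emptyset\|,\ \max_i\,T_i^{1/2}\!\!\sum_{\min S=i}\frac{\|G_S\|}{\omega(S)}\Big\}.$$

Since $\sum_S\pi_S\le3\langle g\rangle$, it suffices to bound $\langle g_0\rangle$. We have $\langle G\rangle\le[G]$, and (5.9) gives $[\xi_SG]\le[G]/\omega(S)$. If $1\le j\le J+1$ and $G$ involves only variables of index at least $j$, then (5.2) gives

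$$[G]\le3T_j^{-1/2}\langle G\rangle. \tag{5.11}$$

The recursion (5.7) is chosen to produce the identity

$$t_iF_{i+1}+B_i=\xi_{i+1}\rho_i\big\{N_i-(1-\xi_{i+1}t_{i+1})(F_{i+2}-t_{i+1}B_{i+1})\big\}.$$

To check it, substitute $F_{i+1}=F_{i+2}+\xi_{i+1}B_{i+1}$ and $t_i=\rho_it_{i+1}$. We also have

$$(1+\xi_it_i)F_i=F_{i+1}+t_iB_i+\xi_i(t_iF_{i+1}+B_i).$$

Multiply by $\Pi_{i+1}$, and put $Q_i=t_i\Pi_{i+1}B_i$. For $i<J$ we obtain

$$g_i=g_{i+1}+Q_i+U_i, \tag{5.12}$$

where

$$U_i=\xi_i\xi_{i+1}\rho_i\big\{\Pi_{i+1}N_i-(1-t_{i+1}^2)(g_{i+2}-Q_{i+1})\big\}.$$

Expanding $B_i$ by (5.7) gives

$$Q_i=\xi_{i+1}t_i\rho_i\big(\Pi_{i+2}N_i-g_{i+2}-t_{i+1}^2Q_{i+1}\big)+t_i^2\big(\Pi_{i+2}N_i-g_{i+2}-Q_{i+1}\big). \tag{5.13}$$

The polynomials $g_{i+1}$ and $Q_i$ involve only variables of index greater than $i$. Every monomial of $U_i$ has smallest index $i$.

Let $\mu_i$ be the largest of $1$ and the numbers $\langle g_k\rangle$, $\langle Q_k\rangle$ with $k\ge i$. We have $Q_J=0$, $\|F\|\le C$, $g_J=(1+\xi_Jt_J)F$, and $T_J^{1/2}a_J/\omega_J=\tau_J^{1-\alpha/2}\le C$. Hence $\mu_J\le C$.

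Let $i<J$. By (5.6) and (5.8), both $[\Pi_{i+1}N_i]$ and $[\Pi_{i+2}N_i]$ are at most

$$\delta_i^{-1/2}\prod_{k=i+1}^J\big(1+2R\tau_{k-1}/\tau_i\big)\le C\tau_i^{\alpha/2}.$$

Next, $T_{i+2}^{-1/2}=\tau_i^{\alpha/2-s}$, where $s=\frac12(1-\theta)\{\alpha-(2-\alpha)\theta\}$. By (5.1), $0<s\le\alpha/2$. So (5.11) gives

$$[g_{i+2}]+[Q_{i+1}]\le C\tau_i^{\alpha/2-s}\mu_{i+1}.$$

These two bounds, with (5.6) and (5.8), yield

$$\langle U_i\rangle=T_i^{1/2}[U_i]\le C\,T_i^{1/2}\,\frac{\omega_{i+1}}{\omega_i}\,\tau_i^{-\alpha}\,\tau_i^{\alpha/2}(1+\tau_i^{-s}\mu_{i+1})\le C(1+\tau_i^{-s}\mu_{i+1}).$$

Every monomial in the first term of (5.13) has smallest index $i+1$. Therefore

$$\langle Q_i\rangle\le C\Big(\frac{T_{i+1}^{1/2}a_i}{\omega_{i+1}}\,\tau_i^{-\alpha}+a_i^2\Big)\tau_i^{\alpha/2}\mu_{i+1}\le C\tau_i^{-s}\mu_{i+1}.$$

Here we used $a_i\le\tau_i^{-\alpha}$ and $T_{i+1}^{1/2}a_i/\omega_{i+1}=2^\nu\tau_i^{(2-\alpha)\theta/2-\alpha}\le2^\nu$.

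By (5.12), $\langle g_i\rangle=\max\{\langle g_{i+1}+Q_i\rangle,\langle U_i\rangle\}$. It follows that

$$\mu_i\le(1+C\tau_i^{-s})\max(\mu_{i+1},C).$$

The product of the factors $1+C\tau_i^{-s}$ is bounded, and hence so is $\mu_0$. The functions $\eta_j$ entered only through $0\le\eta_j\le1$, so the bound does not depend on $c$. □

Fix $c=1/(4C_1^2)$ in (5.3). Let all signs other than $\xi_0$ be independent and symmetric. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting mixture distributions, for $\xi_0=1$ and $\xi_0=-1$, of a sample whose size is Poisson with mean $2n$.

**Lemma 5.** *The squared Hellinger distance satisfies*

$$\int\big(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-}\big)^2\le Cnh_0^q\omega_0^2 .$$

**Proof.** For $j\ge1$, a *cell of level $j$* is the product of $\{|x_A-x^0|\le h_j\}$ and a dyadic cube of side $h_j$. Observations outside the cells of level $J$ have conditional density $F$. Those in different cells of level $J$ are independent under $\mathbb P_\pm$. The squared Hellinger distance is subadditive over independent parts, so we may fix one cell $\Gamma$ of level $J$ and sum at the end.

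Call $\Gamma_0=\Gamma\cap\{|x_A-x^0|\le h_0\}$ the cell of level $0$. Each sign that matters in $\Gamma$ now has its own cell. By (5.3), the expected number of points in a cell of level $j$ is at most $c4^{-j}T_j$. This holds for $j=0$ as well, since $\Gamma_0\subset\Gamma$.

*Expansion of the likelihood.* Condition on the design points $x_1,\dots,x_k$ in $\Gamma$. The likelihoods relative to $F^{\otimes k}$ are

$$\Lambda_\pm=E_\xi\prod_{r=1}^k\frac{g(y_r\mid x_r)}{F(y_r)}\ \ge\ 2^{-k}.$$

A *labelling* assigns to each $x_r$ a set $S_r$ such that $|(x_r)_A-x^0|\le h_j$ for all $j\in S_r$. The coefficients of all other sets vanish at $x_r$. The *monomial* of a labelling is $\prod_r\xi_{S_r}(x_r)$, reduced to a product of distinct signs. Taking the expectation over the signs gives

$$\frac{\Lambda_+-\Lambda_-}2=\sum\prod_r\frac{g_{S_r}(y_r\mid x_r)}{F(y_r)},$$

where the sum runs over the labellings with monomial $\xi_0$.

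Put $W_\emptyset=\pi_\emptyset$, and $W_S=4^i\pi_S\omega(S)^2/T_i$ when $\min S=i$. Then $\|g_S\|^2=\pi_SW_S$. By (5.5), the Cauchy–Schwarz inequality and Lemma 4, the conditional squared Hellinger distance is at most

$$2^k\Big(\sum\prod_r\|g_{S_r}\|\Big)^2\le\sum\prod_r(2C_1W_{S_r}).$$

For any monomial $\mathfrak m$, let $Z(\mathfrak m)$ be the expectation, over the Poisson design in $\Gamma$, of $\sum\prod_r(2C_1W_{S_r})$, summed over the labellings with monomial $\mathfrak m$. We must bound $Z(\xi_0)$.

*A recursive inequality.* By (5.9), $W_S\le4^J\pi_S$. The expected number of points in $\Gamma$ is at most $c4^{-J}$. Hence, for every $\mathfrak m$,

$$Z(\mathfrak m)\le\exp(2cC_1^2)\le2. \tag{5.14}$$

Suppose that $\mathfrak m$ contains a sign of level $j$, with cell $\Gamma'$. In every labelling with monomial $\mathfrak m$, some point of $\Gamma'$ has a label containing $j$. Mecke's formula states that, for a Poisson process $\mathcal X$ of intensity $2n$ and a nonnegative function $H$,

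$$E\sum_{x\in\mathcal X}H(x,\mathcal X\setminus\{x\})=2n\int EH(x,\mathcal X)\,dx;$$

see Last and Penrose (2017, Chapter 4). Singling out such a point and its label, we get

$$Z(\mathfrak m)\le2C_1\sum_{S\ni j}W_S\cdot2n\int_{\Gamma'}Z\big(\mathfrak m\,\xi_S(x)\big)\,dx. \tag{5.15}$$

Let $O(\mathfrak m)$ be the set of levels at which $\mathfrak m$ has an odd number of signs. Note that $O(\mathfrak m\,\xi_S(x))=O(\mathfrak m)\triangle S$. We claim that

$$Z(\mathfrak m)\le2\,\omega(O(\mathfrak m))^2. \tag{5.16}$$

There are finitely many monomials, so the ratio $Z(\mathfrak m)/\omega(O(\mathfrak m))^2$ has a largest value $z_*$. Let $\mathfrak m$ attain it, and write $O=O(\mathfrak m)$. If $O$ is empty, then $z_*\le2$ by (5.14).

Otherwise apply (5.15) with $j=\min O$. For $S\ni j$ with $i=\min S$, we have

$$4^{-j}T_jW_S\,\omega(O\triangle S)^2=\pi_S\,4^{i-j}\,\frac{T_j}{T_i}\,\{\omega(S)\omega(O\triangle S)\}^2\le\pi_S\,\omega(O)^2 .$$

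For $i=j$ this follows from (5.9). For $i<j$, both $S$ and $O\triangle S$ have smallest element $i$, and it follows from (5.10). Thus (5.15) gives $z_*\le2cC_1^2z_*=z_*/2$. In either case $z_*\le2$, which proves (5.16).

*Conclusion.* Apply (5.15) once more, with $\mathfrak m=\xi_0$ and $\Gamma'=\Gamma_0$. By (5.16) and (5.9),

$$Z(\xi_0)\le8C_1n\operatorname{vol}(\Gamma_0)\sum_{S\ni0}\pi_S\{\omega(S)\omega(S\triangle\{0\})\}^2\le8C_1^2\,n\operatorname{vol}(\Gamma_0)\,\omega_0^2 .$$

As $\Gamma$ varies, the sets $\Gamma_0$ have total volume at most $(2h_0)^q$. □

**Proof of Theorem 2.** The upper bounds follow from Theorem 1.

(ii) We have $a_0=K_1^{-\alpha/(1-\theta)}n^{-\gamma}$. By (2.2) and (2.4),

$$nh_0^q\omega_0^2=na_0^{2+q/\beta}\tau^{\alpha-2}\le K_1^{\alpha-2}.$$

Choose $K_1$ so that the bound in Lemma 5 is at most $1/4$. The total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is then at most $1/2$. The Poisson sample contains at least $n$ observations with probability tending to one. Hence, if $\xi_0$ is also an independent symmetric sign, every guess of $\xi_0$ based on $n$ observations is wrong with probability at least $1/4-o(1)$.

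It remains to separate the values of the target. By (5.4),

$$\phi_A(x^0)=\xi_0a_0c_n+V_n,$$

where $c_n$ is the $A$-component of $\chi_0$ at $x^0$, and $V_n$ collects the levels $j\ge1$.

We have $\int\chi_0(x^0,z)\,dz\ge1-\sum_{j\ge1}2^{-j-1}=1/2$. The margins of $\chi_0$ for proper subsets of $A$ are at most $2h_0$. So $c_n\ge1/3$ for large $n$.

In $V_n$, each of the $h_j^{-(p-q)}$ independent signs of level $j$ has a coefficient of size at most $2^qa_jh_j^{p-q}$. Since $h_j\le n^{-1/p}$,

$$EV_n^2\le4^q\sum_{j\ge1}a_j^2h_j^{p-q}\le Cn^{-(2\beta+p-q)/p}=o(a_0^2).$$

The last step uses $(2\beta+p-q)/p>2\beta/(2\beta+q)>2\gamma$.

Given any estimator, guess $\xi_0$ by its sign. With probability at least $1/4-o(1)$, the guess is wrong and $|V_n|\le a_0/6$. On that event the estimation error is at least $a_0/6$. The rescaling in Lemma 3 changes this only by a constant factor. Hence $R_n\ge n^{-2\gamma}/C$.

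(i) Suppose that $p\le2\beta+q$. We use the classical two-point argument, as in Stone (1980). Take normal errors with a small fixed variance. Compare $m=0$ with a small multiple of $h^\beta\eta((x_A-x^0)/h)$, where $\eta$ is a smooth bump with $\eta(0)=1$ and $h=n^{-1/(2\beta+q)}$. For $q=0$ the bump is a constant. The Kullback–Leibler divergence is $O(nh^{2\beta+q})=O(1)$, and the two targets differ by an amount of order $h^\beta$. This gives the lower bound.

Suppose that $p>2\beta+q$. For $\alpha\ge1$, condition (3.1) holds, and the assertion follows from (ii) and (2.4). For $\alpha<1$, note that $\min(1,L'/t)\le(L'/t)^\alpha$. Thus $\mathcal C_\alpha$ contains the class $\mathcal C_1$ with the constant $L'=\min(L,L^{1/\alpha})$, and the lower bound for $\alpha=1$ applies. □
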